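# Büchi Complementation with Short Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schewe's complement of a Büchi automaton with $n$ states has $O(\mathit{tight}(n+1))$ states, roughly $(0.76\,n)^n$, because it checks the even ranks in turns. Taking turns takes time: the complement may read the loop of a word $uv^\omega$ many times before its own run closes a loop, and counterexamples to language containment grow accordingly. We ask whether small complements have to be slow in this sense, and show that they do. An automaton has *stretch* $c$ if it accepts every word $uv^\omega$ of its language by a lasso of length at most $c|uv|$. For $1\le c\le n$, the worst-case number of states of a complement with stretch $c$ is, up to constant factors, $\mathit{tight}(n+1)\cdot 2^{\Theta(n/c)}$. For stretch $1$ and $n\geq 3$, we determine this number exactly when the complement may use generalised Büchi acceptance on transitions. It is roughly $(0.907\,n)^n$. With ordinary Büchi acceptance, it lies between $(0.98\,n)^n$ and $(1.07\,n)^n$ for large $n$. All lower bounds hold over nine letters.

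## 1. Introduction

Two properties of a complement automaton matter when it is used to check language containment. Its size governs the cost of searching its product with the system, and its accepting lassos govern the length of the counterexample that the search returns. A system may violate its specification along a short lasso $uv^\omega$ although every accepting lasso of the product is long. This is hard to repair afterwards: a shortest accepting lasso of a Büchi automaton can be found in polynomial time, but finding an accepted word $uv^\omega$ with minimal $|uv|$ is NP-hard (see [Ehl10]).

The first property is well understood. Büchi's doubly exponential construction [Büc62] was eventually replaced by one with $n^{O(n)}$ states [Saf88], and Michel proved a factorial lower bound [Mic88]. Level rankings gave about $(6n)^n$ states [KV01], and tight level rankings about $(0.96\,n)^n$ [FKV06]. Yan proved a lower bound of about $(0.76\,n)^n$ [Yan08], which Schewe met up to a polynomial factor with $O(\mathit{tight}(n+1))$ states [Sch09]. Here $\mathit{tight}(n)$ is the number of tight level rankings of $n$ states.

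Schewe's saving comes from checking the even ranks one after the other, and one round of checks may need a separate pass through $v$ for every rank. This suggests the question of this paper: *is the slowdown an accident of the construction, or does every small complement suffer from it?*

Automata without any slowdown, which have stretch $1$ in our terminology, were studied by Schuppan and Biere [SB05] under the name *tight*. (We reserve this word for rankings and bounds.) Bringing an arbitrary Büchi automaton into this form has a factorial worst-case cost [JS24], so doing it after complementation gives only a doubly exponential bound. The best bounds that we know from the literature come from the backward deterministic automata of Carton and Michel [CM03]. These have stretch $1$, as their state depends only on the remaining input, and they are complemented by exchanging initial and non-initial states. This gives $(3n)^n$ states with generalised Büchi acceptance on transitions, and $(12n)^n$ with Büchi acceptance. We are not aware of earlier bounds that relate the size of a complement to its stretch.

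We prove three results on the worst case over all Büchi automata with $n\ge3$ states. Automata may have several initial states.

| Stretch | Acceptance of the complement | Number of states |
|---|---|---|
| $1$ | generalised Büchi, on transitions | exactly $\mathit{compact}(n)\sim \dfrac{n!}{4\,(\ln\frac32)^{n+1}}$, roughly $(0.907\,n)^n$ |
| $1\le c\le n$ | Büchi or generalised Büchi | $\mathit{tight}(n+1)\cdot2^{\Theta(n/c)}$, up to constant factors |
| $1$ | Büchi | between $(0.98\,n)^n$ and $(1.07\,n)^n$ for large $n$ |

The second row answers the question. Every construction within a constant factor of Schewe's size has stretch $\Omega(n)$ in the worst case. Every construction within a polynomial factor has stretch $\Omega(n/\log n)$. Both bounds are attained.

After the preliminaries, Section 3 refines ranks by *ages*, which take over the role of the cut-point construction. Sections 4 to 6 each treat one row of the table.

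## 2. Preliminaries

### 2.1. Büchi Automata and Stretch

A Büchi automaton $\mathcal A=(\Sigma,Q,I,\delta,F)$ has initial states $I\subseteq Q$, a transition function $\delta:Q\times\Sigma\to2^Q$, which we extend to sets and words, and final states $F\subseteq Q$. A run is accepting if it visits $F$ infinitely often.

A *generalised automaton* has a list of sets of transitions in place of $F$. Its runs are accepting if they use each of these sets infinitely often, and a cycle is *accepting* if it meets each of them. Büchi automata are the special case of one set, the transitions that leave final states. A *complement* of $\mathcal A$ is an automaton for $\Sigma^\omega\smallsetminus\mathcal L(\mathcal A)$.

A run $\rho$ on a word $\alpha$ is a *lasso* with stem length $m$ and loop length $l\geq1$ if $\rho(t+l)=\rho(t)$ and $\alpha(t+l)=\alpha(t)$ for all $t\ge m$. Its *length* is $m+l$. For an integer $c\ge1$, an automaton has *stretch $c$* if, whenever it accepts $uv^\omega$ with $u\in\Sigma^*$ and $v\in\Sigma^+$, it does so by a lasso of length at most $c|uv|$.

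Our constructions guarantee more: the stem reads $u$ and the loop reads $v^c$. An offending lasso of a system thus yields an accepting lasso of the product that is at most $c$ times as long. Our lower bounds use only the definition.

Throughout, the automaton $\mathcal A$ to be complemented has $n\ge3$ states and $F\ne\emptyset$. (For $F=\emptyset$, one state suffices.)

**Proposition 2.1.** [Büc62] *Two $\omega$-regular languages that contain the same words of the form $uv^\omega$ are equal.* ∎

### 2.2. Tight Level Rankings

A function $f:Q\to\omega$ is *tight* if its maximum is odd and it takes every smaller odd value. We write $\mathit{tight}(n)$ for the number of these functions. We count with exponential generating functions and the following standard fact.

**Proposition 2.2.** [FS09, Theorems IV.10 and V.1] *Let $G$ and $H\neq0$ be power series with non-negative coefficients and radii of convergence greater than $x_0>0$. If $G(0)=0$, $G'(0)>0$, and $G(x_0)=1$, then*
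$$[x^n]\frac{H(x)}{1-G(x)}\sim\frac{H(x_0)}{G'(x_0)}\,x_0^{-n-1}.\qquad ∎$$

A tight function is a non-empty sequence of pairs, each consisting of a possibly empty even rank and a non-empty odd rank. We can therefore take $H=G=e^x(e^x-1)$ and obtain
$$\mathit{tight}(n)=\Theta(n!\,\eta^{-n})\quad\text{for}\quad\eta=\ln\tfrac{1+\sqrt5}2 .$$
In particular, $\mathit{tight}(n+1)=\Theta(n\cdot\mathit{tight}(n))$, and $1/(e\eta)\approx0.76$.

We also use that a set of $k$ elements has at most $k!/(\ln2)^k$ ordered partitions. This follows by induction, choosing the first block, from $\sum_{j\ge1}(\ln2)^j/j!=1$.

## 3. Ranks with Ages

A run on $uv^\omega$ may stay in one even rank during several copies of $v$. A cut-point construction follows the runs of one generation until they have left, and so cannot repeat after every copy. We follow several generations at once and distinguish them by their age. Related progress values are used by Preugschat and Wilke [PW17] for weak alternating automata. The additional ingredient here is a separate choice, for every even rank, of the position at which its runs grow older.

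### 3.1. Graded Rankings

A *graded ranking* $\lambda=(S,f,g)$ consists of a set $S\subseteq Q$, *ranks* $f:S\to\omega$, and *ages* $g:S\to\{0,\dots,n\}$ such that

- $\{1,3,\dots,2r-1\}\subseteq f(S)\subseteq\{0,\dots,2r\}$ for some $r=r(\lambda)\ge0$,
- the final states in $S$ have even rank, and
- the states of odd rank have age $0$.

Since $F\neq\emptyset$, we have $r(\lambda)<n$. We call $\lambda$ *compact* if the ages used in each even rank form an initial segment of $\omega$, and *degenerate* if $r(\lambda)=n-1$ and $S\ne Q$.

For $\lambda'=(S',f',g')$, the triple $(\lambda,\sigma,\lambda')$ is a *step* if $r(\lambda)=r(\lambda')$, $\delta(S,\sigma)\subseteq S'$, and, for all $q\in S$ and $q'\in\delta(q,\sigma)$,
$$f'(q')<f(q)\qquad\text{or}\qquad f'(q')=f(q)\ \text{ and }\ g'(q')\ge g(q).$$
The step *clears* the rank $2i$ if $g'(q')>g(q)$ for all such $q,q'$ with $f(q)=f'(q')=2i$.

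**Lemma 3.1.** *Let $(\lambda_t,\alpha(t),\lambda_{t+1})$ be a step for all $t\ge m$, and let the set of $\lambda_m$ contain $\delta(I,\alpha(0)\cdots\alpha(m-1))$. If every rank $2i$ with $i<n$ is cleared infinitely often, then $\mathcal A$ rejects $\alpha$.*

*Proof.* From position $m$ on, every run of $\mathcal A$ stays in the sets of the $\lambda_t$. Its rank is eventually constant, and then its age is eventually constant, too. If the run were accepting, this rank would be even and could not be cleared again. ∎

### 3.2. Periodic Sequences of Steps

**Lemma 3.2.** *Let $\mathcal A$ reject $uv^\omega$, let $\ell=|v|$, and let $L=c\ell$. Choose a* phase *$t_i\in\mathbb Z_L$ for every $i<n$, and put $o_i(t)=(t-t_i)\bmod L$. Then there are graded rankings $\lambda_t=(S_t,f_t,g_t)$ for $t\in\mathbb Z_L$, with $\delta(I,u)\subseteq S_0$, such that the following hold for all $t$ and $i$.*

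1. *$(\lambda_t,v(t\bmod\ell),\lambda_{t+1})$ is a step, and it clears $2i$ if $t+1=t_i$.*
2. *The positive ages in rank $2i$ of $\lambda_t$ form a set $\{1,\dots,h\}$. If $h\ge1$, then this rank contains more than $\lfloor o_i(t)/\ell\rfloor$ states.*
3. *$\lambda_t$ is not degenerate.*

*For $c=1$, the phases can be chosen such that all $\lambda_t$ are compact.*

*Proof.* Consider the graph on $Q\times\mathbb Z_\ell$ with edges $(q,t)\to(q',t+1)$ for $q'\in\delta(q,v(t))$. Every cycle meets every level $Q\times\{t\}$. Let $V_0$ be the set of vertices that cannot reach a cycle through a final vertex. It is closed under successors and contains $\delta(I,u)\times\{0\}$.

*Ranks.* We apply the procedure of [KV01] to this finite graph. We obtain $V_{2i+1}$ from $V_{2i}$ by deleting the vertices that cannot reach a cycle within $V_{2i}$. We obtain $V_{2i+2}$ from $V_{2i+1}$ by deleting those that cannot reach a final vertex within $V_{2i+1}$, where paths may be empty. The vertices in $V_j\smallsetminus V_{j+1}$ have rank $j$. Ranks do not increase along edges, final vertices do not have odd ranks, and each even rank induces an acyclic graph.

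If $V_{2i+1}\ne\emptyset$, then each of its vertices has a successor in it. A bottom strongly connected component of $V_{2i+1}$ thus has a cycle through each of its vertices. It therefore contains no final vertex, receives rank $2i+1$, and meets every level. Hence there is a least $r$ with $V_{2r+1}=\emptyset$, and all odd ranks below $2r$ occur on every level. Let $S_t$ and $f_t$ describe level $t\bmod\ell$ of $V_0$.

For (3), suppose that $r=n-1\geq 2$ and $S_t\ne Q$. Then there is a cycle through a final vertex, and it lies outside $V_0$. Every level then consists of one vertex of this cycle and $n-1$ vertices of odd rank. But a vertex of rank $3$ reaches a final vertex within $V_1$, which must have rank $2$. This is a contradiction.

*Ages.* The *depth* of a vertex of even rank is the length of a longest path that ends in it and stays in its rank. For $f_t(q)=2i$, let $d$ be the depth of $(q,t\bmod\ell)$, and put
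$$g_t(q)=\big|\{k\ge0\mid o_i(t)+kL<d\}\big|.$$
Along an edge within rank $2i$, the depth grows by at least one. If $t+1\ne t_i$, then $o_i$ grows by exactly one, so the age does not decrease. If $t+1=t_i$, then $o_i$ changes from $L-1$ to $0$. In this case $0$ is counted at $t+1$, and so is $k+1$ for every $k$ counted at $t$. The age thus increases, which proves (1).

Now follow a longest path to a vertex of depth $d$ backwards. After $k\ell\le d$ edges, we reach a vertex of the same rank and level with depth exactly $d-k\ell$. If $g_t(q)\ge2$, then $k=c$ provides a state of age $g_t(q)-1$. If $g_t(q)\ge1$, then $d>o_i(t)$, and $k=0,\dots,\lfloor o_i(t)/\ell\rfloor$ provide distinct states. This proves (2), and shows that ages are at most $n$.

Finally, let $c=1$. For each rank $2i$ that occurs, let $t_i$ be the level at which a longest path of this rank starts. If the rank contains a positive age at $t$, then this path is longer than $o_i(t)$. After $o_i(t)$ edges it is on level $t$, in a vertex of depth exactly $o_i(t)$ and hence of age $0$. With (2), this gives compactness. ∎

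## 4. Complementation with Stretch One

### 4.1. Construction

Let $\Lambda$ be the set of compact graded rankings that are not degenerate.

**Construction:** The generalised automaton $\mathcal G$ has

- the states $\Lambda$, of which those with $I\subseteq S$ are initial;
- as transitions, all steps, and all *jumps* $(\lambda,\sigma,\lambda')$ with $r(\lambda)=0<r(\lambda')$ and $\delta(S,\sigma)\subseteq S'$; and
- for each $i<n$, an acceptance set that consists of the steps that clear $2i$.

The states $(S,0,0)$, in which all ranks and ages are $0$, also serve as an initial subset construction.

### 4.2. Correctness

**Lemma 4.1.** *$\mathcal G$ is a complement of $\mathcal A$ with stretch $1$.*

*Proof.* A run takes at most one jump, and its sets contain the reachable states of $\mathcal A$. By Lemma 3.1, $\mathcal A$ rejects every word that $\mathcal G$ accepts.

Conversely, let $\mathcal A$ reject $uv^\omega$. Lemma 3.2 with $c=1$ provides an accepting cycle at $\lambda_0$ labelled $v$. After a proper prefix $u'$ of $u$ we use the state $(\delta(I,u'),0,0)$, and after $u$ we use $\lambda_0$. The last of these transitions is a step if $r(\lambda_0)=0$, and a jump otherwise. If $u$ is empty, then $\lambda_0$ is initial. This is an accepting lasso of length $|uv|$, and Proposition 2.1 completes the proof. ∎

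### 4.3. Complexity

The *blocks* $B_1,\dots,B_m$ of a compact graded ranking are the non-empty sets of states with equal rank and age. We list them by decreasing rank and, within a rank, by increasing age. A block, and each of its states, is *odd* or *even* according to its rank.

The list of blocks and their parities determine the ranking. Conversely, if we disregard the condition on final states, every ordered partition of a subset of $Q$ with a parity for each block arises in this way. The number of these objects is
$$\mathit{col}(n)=n!\,[x^n]\frac{e^x}{1-2(e^x-1)} .$$

Fix $z\in F$. It lies outside $S$ in $\mathit{col}(n-1)$ objects, and in an even block in half of the others. Of the objects in which $z$ is not odd, $(n-1)!$ are degenerate. Hence $|\Lambda|$ is at most
$$\mathit{compact}(n)=\frac{\mathit{col}(n)+\mathit{col}(n-1)}2-(n-1)!,$$
with equality if $F=\{z\}$. The values for $n=3,4,5$ are $61$, $597$, and $7275$. Proposition 2.2 gives $\mathit{compact}(n)\sim n!/\big(4(\ln\frac32)^{n+1}\big)$.

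### 4.4. A Hard Automaton

All lower bounds use one automaton $\mathcal A_n$, a restriction of a full automaton in the sense of Yan [Yan08]. It has $n$ states, $I=Q$, and $F=\{z\}$, and each letter acts as a relation on $Q$. We write $p\xrightarrow{w}q$ if some path from $p$ to $q$ reads $w$. We write $p\overset{w}{\Rightarrow}q$ if some such path visits $z$, possibly at an end.

Let $\mathit{add}(p,q)$ be the identity together with the pair $(p,q)$, let $\mathit{del}(q)$ be the identity without $(q,q)$, and let $\mathit{swap}(q)$ exchange $q$ and $z$. Fix distinct states $q_1,q_2\ne z$. The nine letters are two generators of the permutations that fix $z$, the identity $\#$, and
$$\mathit{add}(q_1,q_2),\quad\mathit{add}(q_1,z),\quad\mathit{add}(z,q_1),\quad\mathit{del}(q_1),\quad\mathit{del}(z),\quad\mathit{swap}(q_1).$$
By conjugation with permutations that fix $z$, every $\mathit{add}(p,q)$, $\mathit{del}(q)$, and $\mathit{swap}(q)$ is realised by a non-empty word without $\#$, on which a path visits $z$ only if it starts or ends there. (For the identity, use a power of a generator.) We use the same names for these words, and put $\mathit{mark}(q)=\mathit{swap}(q)\,\mathit{swap}(q)$.

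Let $\lambda\in\Lambda$ have the blocks $B_1,\dots,B_m$. Put $B_0=Q\smallsetminus S$, which counts as neither odd nor even, and let $\iota(q)=j$ for $q\in B_j$. We call $\lambda$ *roomy* if some $B_j$ with $j\ge0$ has at least two states, and then let $y$ be one of them. If $\lambda$ is not roomy, it has an even block, because it would otherwise be degenerate. We then let $y$ be the state of the last even block.

Let $K$ be a set of occupied even ranks. If $\lambda$ is not roomy, we require $K$ to contain all of them. We define
$$a=\prod_{q\text{ not odd}}\mathit{mark}(q)\ \cdot\prod_{\iota(p)\le\iota(q)}\mathit{add}(p,q),$$
$$d=\mathit{del}(y)\ \cdot\prod_{\substack{p,q\ne y\text{ odd}\\ \iota(p)<\iota(q)}}\big(\mathit{add}(p,y)\,\mathit{mark}(y)\,\mathit{add}(y,q)\,\mathit{del}(y)\big),$$
$$b_K=a\;d\;h_mh_{m-1}\cdots h_0\;a,$$
with an arbitrary order inside each product. The word $h_j$ consists of all $\mathit{add}(p,q)$ with $\iota(p)=j<\iota(q)$. If the rank of $B_j$ is in $K$, these are followed by all $\mathit{del}(p)$ with $p\in B_j$. We call the bracketed factors of $d$ *detours*, and write $b$ for $b_K$ when $K$ contains all occupied even ranks.

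**Lemma 4.2.**

1. *$p\xrightarrow{a}q$ holds if and only if $\iota(p)\le\iota(q)$. If $q$ is not odd, then $q\overset a\Rightarrow q$.*
2. *$p\xrightarrow{b_K}q$ holds if and only if $\iota(p)<\iota(q)$, or $\iota(p)=\iota(q)$ and $p$ does not have a rank in $K$.*
3. *No path on $a$ or $b_K$ between two states of the same odd block visits $z$. For all other $p,q$, $p\xrightarrow{b_K}q$ implies $p\overset{b_K}\Rightarrow q$.*

*Proof.* The word $\mathit{mark}(q)$ returns every state to itself, and exactly the paths from $q$ and $z$ visit $z$. This gives (1).

A path is never in $y$ before a detour, and the detour either leaves its state unchanged or increases $\iota$. No $\mathit{add}$ in $a$ or $h_j$ decreases $\iota$, and a path that stays in a block with rank in $K$ is deleted. This shows that the condition in (2) is necessary. A path that stays in an odd block is in an odd state other than $y$ during $d$, and is moved by none of the marks in $a$ and $d$. It thus avoids $z$.

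For sufficiency, first let $B_{\iota(p)}$ contain a state $p'\ne y$. Move to $p'$ in the first $a$ and stay there during $d$. If $\iota(p)<\iota(q)$, move to $q$ in $h_{\iota(p)}$, which comes after $h_{\iota(q)}$. Otherwise, move to $q$ in the last $a$. In the remaining case, $\{p\}=\{y\}$ is the last even block. Then $q$ is odd, and we move to it in the first $a$ and stay there.

These paths visit $z$ in the first $a$ if $p$ is not odd, and in the last $a$ if $p$ is odd and $q$ is not. If $p$ and $q$ lie in different odd blocks, then both blocks contain a state other than $y$, and we use the detour between these states instead. ∎

In particular, consider an infinite product of the words $a$, $\#$, and $b_K$ in which every occupied even rank belongs to $K$ infinitely often. No run on it from a state in $S$ is accepting, because every such run eventually stays in one odd block.

### 4.5. Optimality

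Let $\mathcal B$ be a generalised automaton that complements $\mathcal A_n$. As in the lower bound of Schewe and Varghese [SV14], we look at states of $\mathcal B$ that recur during a long repetition of one word. We extract a ranking from the cycles at such a state.

An *idle loop* at a state $s$ of $\mathcal B$ is a possibly empty word $x$ that labels a cycle at $s$ and satisfies $q\xrightarrow xq$ for all $q\in Q$. A concatenation of idle loops is an idle loop, and its relations $\to$ and $\Rightarrow$ contain those of its factors. We can therefore fix an idle loop $x_s$ whose two relations contain those of all idle loops at $s$. Let $R_s$ be the union of the sets $\delta(I,u)$ over all words $u$ on which $\mathcal B$ can reach $s$.

Inserting cycles into an accepting cycle leaves it accepting. Moreover, as $\mathcal B$ and $\mathcal A_n$ accept no common word,

$$\text{if $w$ labels an accepting cycle at $s$, then no $q\in R_s$ satisfies $q\overset w\Rightarrow q$.}\tag{$*$}$$

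We say that $s$ *displays* $\lambda$ if $R_s=S$ and, for all $p,q\in S$, we have $p\xrightarrow{x_s}q$ exactly when $\iota(p)\le\iota(q)$, and $q\overset{x_s}\Rightarrow q$ exactly when $q$ is even. These conditions determine the blocks, their order, and their parities. A state thus displays at most one $\lambda\in\Lambda$.

**Lemma 4.3.** *Let $\lambda\in\Lambda$. Suppose that $s$ is reachable on a word $u$ with $\delta(I,u)=S$, lies on a cycle labelled $a^k$ with $k\ge1$, and lies on an accepting cycle whose label $w$ satisfies*

- *$q\overset w\Rightarrow q$ for $q\in B_0$,*
- *$q\xrightarrow wq$ for odd $q$, and*
- *$p\overset w\Rightarrow q$ whenever $\iota(q)=\iota(p)+1$.*

*Then $s$ displays $\lambda$.*

*Proof.* We have $S\subseteq R_s$, and $(*)$ gives $R_s\cap B_0=\emptyset$. As $a^k$ is an idle loop, $x_s$ has all the required paths. If $q\overset{x_s}\Rightarrow q$ held for an odd $q$, then $x_sw$ would violate $(*)$.

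Suppose that $p\xrightarrow{x_s}q$ for $p,q\in S$ with $\iota(q)<\iota(p)$. Then $a^k$ leads from $q$ to block $B_{\iota(p)-1}$, and $w$ leads from there through $z$ to $p$. So $x_sa^kw$ violates $(*)$. ∎

Stretch enters the lower bounds only through the next lemma.

**Lemma 4.4.** *Let $\mathcal B$ have stretch $c$ and accept $uv^\omega$, where $\#$ occurs exactly once in $v$ and $|v|>c|u|$. Then, for some $j\ge0$ and $1\le k\le c$, $\mathcal B$ reaches on $uv^j$ a state with an accepting cycle labelled $v^k$. For $c=1$, we can take $j=0$.*

*Proof.* Take an accepting lasso of length at most $c|uv|<(c+1)|v|$. The positions of $\#$ force its loop length to be a multiple $k|v|$ of $|v|$, so $k\le c$. For $c=1$, its stem length is then at most $|u|$. ∎

**Theorem 4.5.** *Let $n\ge3$. Every Büchi automaton with $n$ states has a complement with stretch $1$ that is a generalised automaton with at most $\mathit{compact}(n)$ states. Every such complement of $\mathcal A_n$ has at least $\mathit{compact}(n)$ states.*

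*Proof.* Only the lower bound remains. For $\lambda\in\Lambda$, let $u=\prod_{q\in B_0}\mathit{del}(q)$ and $v=a^Mb\,\#$, where $M$ exceeds both $|u|$ and the number of states of $\mathcal B$. Then $\mathcal A_n$ rejects $uv^\omega$. By Lemma 4.4, $\mathcal B$ reaches on $u$ an accepting cycle labelled $v$.

Some state $s$ occurs on this cycle after both $a^i$ and $a^{i'}$, for $i<i'\le M$. We have $\delta(I,ua^i)=S$, and $w=a^{M-i}b\,\#\,a^i$ satisfies the conditions of Lemma 4.3 by Lemma 4.2. So every $\lambda\in\Lambda$ is displayed by a state of $\mathcal B$. ∎

## 5. Trading Stretch for States

The automaton $\mathcal G$ checks all ranks in every pass through the loop, whereas the automaton of [Sch09] checks one rank at a time. We now divide the ranks into $c$ groups that take turns. A rank needs positive ages long after its turn only if it contains a long path, and hence many states. Such ranks are rare in the count.

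### 5.1. Construction

For $j\in\mathbb Z_c$, we call a graded ranking *$j$-sparse* if, for every $i$, the positive ages in rank $2i$ form a set $\{1,\dots,h\}$, and $h\ge1$ only if this rank contains more than $(j-i)\bmod c$ states.

**Construction:** The Büchi automaton $\mathcal C_c$ has the states $Q_1\cup Q_2$, where $Q_1=2^Q$ and
$$Q_2=\{(\lambda,j,\varepsilon)\mid j\in\mathbb Z_c,\ \varepsilon\in\{0,1\},\ \lambda\text{ is $j$-sparse}\}.$$
The initial states are $I\in Q_1$ and the states of $Q_2$ whose set contains $I$. The final states are those with $\varepsilon=1$. On a letter $\sigma$, the automaton can move

- from $S\in Q_1$ to $\delta(S,\sigma)\in Q_1$, or to any state of $Q_2$ whose set contains $\delta(S,\sigma)$;
- from $(\lambda,j,\varepsilon)$ to $(\lambda',j,0)$ if $(\lambda,\sigma,\lambda')$ is a step; and
- from $(\lambda,j,\varepsilon)$ to $(\lambda',j+1,1)$ if $(\lambda,\sigma,\lambda')$ is a step that clears all ranks $2i$ with $i\equiv j+1\pmod c$.

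### 5.2. Correctness

**Lemma 5.1.** *$\mathcal C_c$ is a complement of $\mathcal A$ with stretch $c$.*

*Proof.* An accepting run increments $j$ infinitely often, so Lemma 3.1 applies to it.

Let $\mathcal A$ reject $uv^\omega$, and apply Lemma 3.2 with the phases $t_i=i\ell\bmod L$. For $0\le t<L$ and $j=\lfloor t/\ell\rfloor$, we have $\lfloor o_i(t)/\ell\rfloor=(j-i)\bmod c$, so $\lambda_t$ is $j$-sparse. Put $\varepsilon=1$ exactly when $\ell$ divides $t$. The states $(\lambda_t,j,\varepsilon)$ form an accepting cycle labelled $v^c$, whose first state is reachable on $u$. Proposition 2.1 completes the proof. ∎

### 5.3. Complexity

All constants in the remainder of this section are independent of $n$ and $c$.

**Theorem 5.2.** *For $1\le c\le n$, the automaton $\mathcal C_c$ has $O\big(\mathit{tight}(n+1)\,e^{15n/c}\big)$ states.*

*Proof.* Fix $j$. The ages within an even rank of a $j$-sparse ranking are determined by an ordered partition of this rank and by whether age $0$ occurs. The generating function for rank $2i$ is therefore bounded coefficientwise by
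$$e^x+H_{(j-i)\bmod c}(x),\qquad\text{where}\quad H_s(x)=2\sum_{k>s}\Big(\frac x{\ln2}\Big)^k,$$
and hence by $e^x(1+H_{(j-i)\bmod c}(x))$. Each odd rank contributes $e^x-1$, and $Q\smallsetminus S$ contributes $e^x$. Summing over $r<n$, the number of $j$-sparse rankings is at most $n!\,[x^n]\,T(x)P(x)$, where
$$T(x)=\frac{e^{2x}}{1-e^x(e^x-1)}\qquad\text{and}\qquad P(x)=\prod_{i<n}\big(1+H_{(j-i)\bmod c}(x)\big).$$
By Proposition 2.2, $[x^k]T(x)=O(\eta^{-k})$. The number is thus $O(n!\,\eta^{-n}P(\eta))$.

For $\theta=\eta/\ln2=0.6942\ldots$, we have $\sum_{s\ge0}H_s(\eta)=2\theta/(1-\theta)^2<15$. Each $H_s$ occurs at most $\lceil n/c\rceil$ times in $P$, so $P(\eta)\le e^{15\lceil n/c\rceil}$. There are $2c\le2n$ choices for $(j,\varepsilon)$, and $Q_1$ is negligible. ∎

### 5.4. Optimality

**Theorem 5.3.** *There is a constant $\gamma>0$ such that, for $1\le c\le n$, every generalised automaton that complements $\mathcal A_n$ with stretch $c$ has $\Omega\big(\mathit{tight}(n+1)\,2^{\gamma n/c}\big)$ states.*

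*Proof.* Let $\mathcal B$ be such an automaton, and let $f:Q\to\omega$ be tight with $f(z)$ even. A *pair* of $f$ is an even rank with exactly two states. Let $\pi=\pi(f)$ be the number of pairs. An *orientation* gives age $1$ to one state of each pair and age $0$ to all other states. Each of the $2^\pi$ orientations defines a ranking $(Q,f,g)\in\Lambda$.

Fix an orientation, and let $v=a^Mb\,\#$, where $M$ exceeds the number of states of $\mathcal B$. By Lemma 4.4, $\mathcal B$ reaches on a power of $v$ an accepting cycle labelled $v^k$ with $k\le c$. In the $j$th copy of $a^M$, choose a state $s_j$ that occurs at two boundaries between the factors $a$. This cuts the cycle into paths from $s_j$ to $s_{j+1}$, with labels $w_j\in a^*b\,\#\,a^*$ and $s_{k+1}=s_1$. The first block is odd, so all of $Q$ is reachable after every product of $a$, $b$, and $\#$. Hence $R_{s_j}=Q$.

*Each state $s=s_j$ determines $f$.* A positive power of $a$ is an idle loop at $s$. So $p\xrightarrow{x_s}q$ holds whenever $\iota(p)\le\iota(q)$, and $q\overset{x_s}\Rightarrow q$ holds for even $q$. Let $w$ be the label of the whole cycle, read from $s$. For odd $q$ we have $q\xrightarrow wq$, so $(*)$ excludes $q\overset{x_s}\Rightarrow q$.

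Suppose that $p\xrightarrow{x_s}q$ and $f(p)<f(q)$. By tightness, there is an odd state $q'$ with $f(p)\le f(q')\le f(q)$. Lemma 4.2 gives paths $q\xrightarrow wq'\xrightarrow wp$. At least one of them changes the rank and can be chosen to visit $z$. Then $x_sww$ violates $(*)$.

Thus $s$ determines which states are odd. For odd $q'$ and arbitrary $q$, it also determines whether $f(q)\ge f(q')$, because this is equivalent to $q\xrightarrow{x_s}q'$. As $f$ is tight, this determines $f$. Let $X_f$ be the set of all states chosen for the orientations of $f$. We have shown that the sets $X_f$ are pairwise disjoint.

*Every pair is separated.* Say that $s$ *separates* the pair $\{p,q\}$ if only one of $p\xrightarrow{x_s}q$ and $q\xrightarrow{x_s}p$ holds. Let $p$ have age $0$ and $q$ age $1$, so that $p\xrightarrow{x_{s_j}}q$ for all $j$. If no $s_j$ separated this pair, then
$$q\xrightarrow{x_{s_j}}p\overset{w_j}\Rightarrow q\qquad\text{for all }j,$$
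and the accepting cycle labelled $x_{s_1}w_1\cdots x_{s_k}w_k$ would violate $(*)$.

*The size of $X_f$.* Let $\mathit{sep}(s)$ be the number of pairs that $s\in X_f$ separates. The state $s$ determines the orientation of these pairs, so it is chosen for at most $2^{\pi-\mathit{sep}(s)}$ orientations. Call $s$ *busy* if $\mathit{sep}(s)\ge\pi/(2c)$.

At most $c$ states are chosen for one orientation. Those that are not busy separate at most $\pi/2$ pairs together, so the busy ones separate at least $\pi/2$. Summing over all orientations, and using $x\le2^{1+x/2}$, we obtain
$$2^\pi\,\frac\pi2\ \le\sum_{s\in X_f\text{ busy}}\mathit{sep}(s)\,2^{\pi-\mathit{sep}(s)}\ \le\ |X_f|\;2^{\pi+1-\pi/(4c)}.$$
Hence $|X_f|\ge\psi(\pi(f))$ for $\psi(x)=\frac x4\,2^{x/(4c)}$.

*The average number of pairs.* Put $\pi(f)=0$ for the tight functions with odd $f(z)$. We build tight functions with a distinguished pair as follows.

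1. Choose $\{p,q\}$ and a third state $q'$ in $Q\smallsetminus\{z\}$.
2. Choose a tight function on the remaining $m=n-4$ states of $Q\smallsetminus\{z\}$. Let it have $r$ odd ranks.
3. Choose $i\in\{0,\dots,r\}$, raise all ranks from $2i$ upwards by two, and give $p,q$ the rank $2i$ and $q'$ the rank $2i+1$.
4. Give $z$ one of the $r$ other even ranks up to $2r$.

The function and its distinguished pair determine all choices. At most $(m/2)^m=o(\mathit{tight}(m))$ of the functions in the second step have $r\le m/4$. Therefore
$$\sum_f\pi(f)=\Omega\big(n^5\,\mathit{tight}(n-4)\big)=\Omega\big(n\cdot\mathit{tight}(n)\big).$$
For some $\gamma>0$ and all large $n$, the average of $\pi(f)$ is thus at least $4\gamma n$. As $\psi$ is increasing and convex for $x\ge0$, Jensen's inequality shows that $\mathcal B$ has at least
$$\sum_f\psi(\pi(f))\ \ge\ \mathit{tight}(n)\cdot\gamma n\cdot2^{\gamma n/c}$$
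states. ∎

**Corollary 5.4.** *For complementation into Büchi or generalised automata, the least stretch that can be guaranteed with $O(\mathit{tight}(n+1))$ states has order $n$. The least stretch that can be guaranteed with $n^{O(1)}\cdot\mathit{tight}(n)$ states has order $n/\log n$.* ∎

## 6. Stretch One with Büchi Acceptance

The automaton $\mathcal G$ leaves it to its acceptance condition to record which ranks have been cleared. A Büchi automaton has to use its states for this. We show that, at stretch $1$, this costs a further exponential factor.

### 6.1. Construction

**Construction:** The Büchi automaton $\mathcal D$ has the states $Q_1\cup Q_2$, where $Q_1=2^Q$ and $Q_2$ consists of the pairs $(\lambda,O)$ with $\lambda\in\Lambda$. Here $O$ is either a set of occupied even ranks of $\lambda$ or the symbol $\top$. The states with $O=\top$ are final. Initial states and transitions from $Q_1$ are defined as for $\mathcal C_c$.

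For a state $(\lambda,O)$ and a step $(\lambda,\sigma,\lambda')$ with $\lambda'\in\Lambda$, let $O'$ be the set of ranks in $O$ that the step does not clear, reading $\top$ as the set of all even ranks. On $\sigma$, the automaton can move to $(\lambda',O')$ and, if $O'=\emptyset$, also to $(\lambda',\top)$.

This is well defined, because a rank that is not cleared is occupied in $\lambda'$.

### 6.2. Correctness

**Lemma 6.1.** *$\mathcal D$ is a complement of $\mathcal A$ with stretch $1$.*

*Proof.* All even ranks are cleared between two visits to final states, so Lemma 3.1 applies to every accepting run. If $\mathcal A$ rejects $uv^\omega$, take the compact rankings from Lemma 3.2. The state $(\lambda_0,\top)$ is reachable on $u$. Every rank is cleared during $v$, so the last step of $v$ can return to $(\lambda_0,\top)$. Proposition 2.1 completes the proof. ∎

### 6.3. Complexity

**Theorem 6.2.** *The automaton $\mathcal D$ has $O\big(n!/(\ln\sqrt2)^n\big)$ states. For large $n$, this is less than $(1.07\,n)^n$, and every Büchi automaton that complements $\mathcal A_n$ with stretch $1$ has more than $(0.98\,n)^n$ states.*

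*Proof.* Let $\nu(\lambda)$ be the number of occupied even ranks of a compact ranking $\lambda$, and give $\lambda$ the weight $\beta^{\nu(\lambda)}$. With $Y=e^x-1$, an odd rank has the generating function $Y$, and an even rank has $W=1+\beta Y/(1-Y)$. We have $YW=1$ for $Y=1/(1+\sqrt\beta)$, that is, at
$$x_\beta=\ln\Big(1+\frac1{1+\sqrt\beta}\Big)<\ln2 .$$
If we disregard the condition on final states, the compact rankings have the generating function $e^xW/(1-YW)$. Their total weight is $\Theta(n!\,x_\beta^{-n})$. The upper bound follows, because $\lambda$ contributes $2^{\nu(\lambda)}+1$ states to $\mathcal D$, $x_2=\ln\sqrt2$, and $1/(e\,x_2)=1.061\ldots$

For the lower bound, let $\mathcal B$ be a Büchi complement of $\mathcal A_n$ with stretch $1$. Let $\lambda\in\Lambda$ be roomy, with $S=Q$ and an odd first block. For each of the $3^{\nu(\lambda)}$ ways to distribute its occupied even ranks over three sets $K_1,K_2,K_3$, put
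$$v=a^Mb_{K_1}\,a^Mb_{K_2}\,a^Mb_{K_3}\,\#,$$
where $M$ exceeds the number of states of $\mathcal B$. As $\mathcal A_n$ rejects $v^\omega$, Lemma 4.4 gives an accepting cycle labelled $v$ at an initial state. Choose repeated states $s_1,s_2,s_3$ in the three copies of $a^M$ as before.

Each of them displays $\lambda$ by Lemma 4.3. Indeed, all of $Q$ is reachable at these positions, and odd states can stay where they are. Two consecutive blocks involve at most one even rank. A path between them can move during the word $b_{K_i}$ whose set contains this rank (during any $b_{K_i}$ if there is none), and stay in place otherwise.

The states $s_1,s_2,s_3$ cut the cycle into three arcs, the $i$th of which reads $b_{K_i}$. Let $j$ be the index of an arc that contains a final state. We claim that $(s_1,s_2,s_3,j)$ determines the distribution.

Suppose that two distributions share this tuple. Then some rank lies in $K_i$ for the first and not for the second. Replace the $i$th arc of the first cycle by that of the second. The new cycle has a final state on its $j$th arc, and none of its three words $b_K$ has this rank in $K$. Every state $q$ of this rank then satisfies $q\Rightarrow q$ on its label, contrary to $(*)$. Hence at least $3^{(\nu(\lambda)-1)/3}$ states display $\lambda$.

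It remains to sum over $\lambda$, with $\beta=3^{1/3}$. Disregarding the condition on $z$, the compact rankings with $S=Q$ and an odd first block have the generating function $YW/(1-YW)$, and total weight $\Theta(n!\,x_\beta^{-n})$. Those without an even state have weight at most $n!/(\ln2)^n$. Those that are not roomy are counted by replacing $Y$ with $x$, and have weight $O(n!\,(1+\sqrt\beta)^n)$. Both contributions are exponentially smaller than the total.

By symmetry, the rankings in which $z$ is even carry at least a fraction $1/n$ of the remaining weight. So $\mathcal B$ has $\Omega\big((n-1)!\,x_\beta^{-n}\big)$ states, and $1/(e\,x_\beta)=0.982\ldots$ ∎

## 7. Discussion

The delay that comes with checking ranks in turns is inherent at Schewe's size. On the hard words, a complement must remember the order of the two states in a linear number of even ranks, each for at least one pass through the loop. If its run closes after $c$ passes, then some state remembers $\Omega(n/c)$ of these orders in addition to the ranking. Checking the ranks in $c$ groups matches this up to the constant in the exponent. At stretch $1$, the tight rankings give way to ordered partitions with a parity for each block, and counting these gives the exact complexity for generalised acceptance.

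We have not determined the best constant in the exponent of $2^{\Theta(n/c)}$, nor the exact base in Theorem 6.2. Our lower bounds also rely on the fact that inserting a cycle into an accepting cycle preserves acceptance. They therefore do not cover complements with parity, Rabin, or Streett conditions, and it would be interesting to know whether these conditions allow for a better trade-off.
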